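\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
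\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The $C\otimes I$-numerical radius and its dual norm]
{On the complexity and semidefinite characterizations of the $C\otimes I$-numerical radius and its dual norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{15A60, 15A69, 68Q17, 81P40, 90C22}
\keywords{$C$-numerical radius, unitary orbit, semidefinite programming, spectrahedral shadow, NP-hardness, projective measurement.}

\begin{abstract}
Fix a nonscalar complex matrix $C$ with nonzero trace, so that the $C\otimes I_m$-numerical radius is a norm for every $m$. We prove a dichotomy for these norms and their duals. If $C$ is essentially hermitian, they have semidefinite programming characterizations. Otherwise they have none, of any size, once $m\ge 54$. When $C$ has Gaussian rational entries and $m$ is part of the input, they are computable in polynomial time in the first case and NP-hard in the second. We also show that the convex hull of the projective measurements with three outcomes has no semidefinite description in dimension $54$ or more, and that linear optimization over these measurements is NP-hard.
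\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Equip $\C^{N\times N}$ with the operator norm $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$ and the real inner product $\langle A,X\rangle=\Re\tr A^*X$. For a square matrix we write $\Re A=(A+A^*)/2$. A projection always means an orthogonal projection. Let $\cU(C)=\{U^*CU:\,U^*U=I\}$ be the unitary orbit of $C\in\C^{N\times N}$. The $C$-numerical radius and its dual are
\begin{equation}\label{defr}
r_C(A)=\max_{X\in\cU(C)}|\tr AX|,\qquad
r_C^\vee(A)=\sup_{r_C(F)\le1}\langle F,A\rangle .
\end{equation}
A projection $C$ of rank one gives the numerical radius $r(A)$, and a projection of rank $k$ gives the $k$-numerical radius. Goldberg and Straus \cite{GS79} proved that, for $N\ge2$, $r_C$ is a norm exactly when $C$ is nonscalar and $\tr C\ne0$. Every norm that is invariant under unitary similarity is a maximum of $C$-numerical radii \cite{LT89}. See \cite{Li94} for a survey.

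In quantum control $r_C(A)$ is the largest signal that a unitary evolution can transfer from one operator to another \cite{Gla98,SDHG08}. Its computation has been approached by gradient flows on the unitary group, which find local maxima \cite{Gla98,LPS11}, and by upper bounds from semidefinite programming (SDP) \cite{TFGS06}. For the numerical radius there is an exact SDP, which goes back to Ando \cite{And73} and Mathias \cite{Mat93}:
\begin{equation}\label{ando}
r(A)=\min\left\{c:\,\begin{bmatrix}cI+Z&A\\A^*&cI-Z\end{bmatrix}\succeq0,\ Z=Z^*\right\}.
\end{equation}
Friedland and Li \cite{FL23} gave direct proofs of \eqref{ando} and of its counterpart for the dual norm. They deduced that both norms are computable in polynomial time, and that they yield the spectral and nuclear norms of real $2\times m\times n$ tensors.

We ask how far these two properties, an exact SDP and a polynomial-time algorithm, extend among the norms \eqref{defr}. We answer this for the sequences
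$$C_m=C\otimes I_m,\qquad m=1,2,\ldots,$$
where $C$ is fixed. In physical terms $C$ acts on a fixed subsystem, while $A$ and $U$ act on the whole system. Call $C$ \emph{essentially hermitian} if $C=\alpha I+\beta H$ with $\alpha,\beta\in\C$ and $H=H^*$. A norm has an \emph{SDP characterization} if its epigraph is a linear image of the solution set of a linear matrix inequality.

\begin{theorem}\label{main}
Let $C$ be a nonscalar square matrix with $\tr C\neq0$.
\begin{enumerate}[{\rm(a)}]
\item Suppose that $C$ is essentially hermitian. Then $r_{C_m}$ and $r_{C_m}^\vee$ have SDP characterizations for every $m$. If $C$ and $A$ have entries in $\Q[\bi]$, both norms of $A$ can be computed within $\eps$ in time polynomial in $m$, $|\log\eps|$ and the bit size of the data.
\item Suppose that $C$ is not essentially hermitian. Then for $m\ge54$ neither $r_{C_m}$ nor $r_{C_m}^\vee$ has an SDP characterization. If $C$ has entries in $\Q[\bi]$, computing either norm of $A$ within $\eps$, given $m,A,\eps$, is NP-hard. For $r_{C_m}$ this holds already for $\|A\|\le1$ and $\eps=m^{-c}$, where $c$ depends only on $C$.
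\end{enumerate}
\end{theorem}

Part (b) is the main result. It applies, for instance, to $C=\diag(1,\bi,0)$ and to every nonhermitian idempotent of order two. Its first assertion is unconditional and excludes programs of every finite size. The programs in (a) are in general of exponential size, and the algorithm in (a) does not use them.

To our knowledge, the NP-hardness of $r_C(A)$ was not known even when $C$ is part of the input. General quadratic optimization over Grassmannians and orthogonal groups is NP-hard \cite{LLY24}, but the quadratic form in \eqref{defr} is a single Kronecker product, and here one of its factors is prescribed. The first convex semialgebraic sets without an SDP description were found by Scheiderer \cite{Sch18}. We use the theorem of Fawzi \cite{Faw21} that the separable states on $\C^3\otimes\C^3$ form such a set.

Both assertions of (b) come from Theorem \ref{univ}. It says that if $C$ is not essentially hermitian and $m\ge 6n^2$, then linear optimization over $\cU(C_m)$ reproduces, to any accuracy, linear optimization over tensor products of two projections on $\C^n$. Section \ref{sec:sim} makes this notion precise. Section \ref{sec:three} treats normal matrices with three noncollinear eigenvalues, and Section \ref{sec:red} reduces every other case to that one. We prove Theorem \ref{main} in Section \ref{sec:comp}. Section \ref{sec:appl} gives applications to unitary orbits, quantum measurements and tensors.

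\section{Spectrahedral shadows and simulations}\label{sec:sim}
\subsection{Known results on spectrahedral shadows}\label{subsec:known}
The solution set of a linear matrix inequality is a \emph{spectrahedron}, and a linear image of it is a \emph{spectrahedral shadow}. Shadows are closed under affine images, affine preimages and finite intersections. A norm has an SDP characterization if and only if its unit ball is a shadow, and this property passes to the dual norm \cite[Section 1]{Sch21}.

We need two further facts. The first follows from SDP duality; see \cite{GPT13} and \cite[2.2]{Sch21}.

\begin{theorem}\label{fact}
Suppose that $\conv\cX$ is a spectrahedral shadow. Then there are positive semidefinite matrices $a(\ell)$, $b(X)$ of one fixed order such that $\ell(X)=\tr a(\ell)b(X)$ for all $X\in\cX$ and all affine functions $\ell$ that are nonnegative on $\cX$.
\end{theorem}

\begin{theorem}[Fawzi \cite{Faw21}]\label{fawzi}
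The set
$$\mathrm{Sep}(3,3)=\conv\{\x\x^*\otimes\y\y^*:\,\x,\y\in\C^3,\ \|\x\|=\|\y\|=1\}$$
is not a spectrahedral shadow.
\end{theorem}

Put
\begin{equation}\label{defS}
\cS_n=\{R\otimes R':\,R,R'\text{ are projections on }\C^n\}.
\end{equation}
Each element of $\cS_3$ is a sum of matrices $\x\x^*\otimes\y\y^*$. So the matrices of trace one in $\conv\cS_3$ form exactly $\mathrm{Sep}(3,3)$, and $\conv\cS_3$ is not a spectrahedral shadow.

\subsection{Simulations}\label{subsec:sim}
Let $\cX,\cY$ be compact subsets of two Euclidean spaces, whose norms we denote by $\|\cdot\|_F$. Let $h_\cY(B)=\max_{Y\in\cY}\langle B,Y\rangle$. An \emph{$\eps$-simulation of $\cY$ by $\cX$} is a pair $(f,\pi)$, consisting of a real affine function and a real affine map, such that
\begin{enumerate}[(S1)]
\item $\dist(\pi(X),\cY)\le\eps+f(X)$ for every $X\in\cX$;
\item for every $Y\in\cY$ there is $X\in\cX$ with $\|\pi(X)-Y\|_F+f(X)\le\eps$.
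\end{enumerate}
We say that $\cX$ \emph{simulates} $\cY$ if such a pair exists for each $\eps\in(0,1]$.

Our sets will depend on integer parameters, and their dimensions and radii will be polynomial in these parameters. A simulation is \emph{polynomial} if the coefficients of $f$ and $\pi$ are bounded by a polynomial in the parameters and $1/\eps$, and can be computed to $b$ binary digits in time polynomial in the parameters, $1/\eps$ and $b$.

\begin{lemma}\label{simbasic}
\begin{enumerate}[{\rm(a)}]
\item If $(f,\pi)$ is an $\eps$-simulation of $\cY$ by $\cX$ and $\|B\|_F\le1$, then
$$\Big|\max_{X\in\cX}\big(\langle B,\pi(X)\rangle-f(X)\big)-h_\cY(B)\Big|\le\eps.$$
\item Let $(f,\pi)$ be an $\eps'$-simulation of $\cY$ by $\cX$, and $(g,\rho)$ an $\eps$-simulation of $\cZ$ by $\cY$. If $K$ bounds the sum of the Lipschitz constants of $g$ and $\rho$, then $(g\circ\pi+Kf,\rho\circ\pi)$ is an $(\eps+K\eps')$-simulation of $\cZ$ by $\cX$.
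\item Let $f_0,\pi$ be affine, with $f_0\ge0$ and $\dist(\pi(X),\cY)\le K\sqrt{f_0(X)}$ on $\cX$. Suppose that every $Y\in\cY$ equals $\pi(X)$ for some $X\in\cX$ with $f_0(X)=0$. Then $(K^2f_0/(4\eps),\pi)$ is an $\eps$-simulation of $\cY$ by $\cX$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The upper bound on the maximum is (S1), and the lower bound is (S2).

(b) For $X\in\cX$ take $Y\in\cY$ nearest to $\pi(X)$. Then
$$\dist(\rho\pi(X),\cZ)\le\eps+g(\pi(X))+K\|\pi(X)-Y\|_F,$$
and the last term is at most $K\eps'+Kf(X)$. For $Z\in\cZ$, choose $Y$ and then $X$ by (S2). Then
$$\|\rho\pi(X)-Z\|_F+g(\pi(X))+Kf(X)\le\eps+K\big(\|\pi(X)-Y\|_F+f(X)\big),$$
which is at most $\eps+K\eps'$.

(c) Use $K\sqrt{f_0}\le\eps+K^2f_0/(4\eps)$.
\end{proof}

By (b), simulation is transitive, and a composition of a bounded number of polynomial simulations is polynomial.

The next lemma is a version of the lower semicontinuity of positive semidefinite rank \cite{FGPRT15}. The rescaling in its proof follows an idea of Bri\"et, Dadush and Pokutta \cite{BDP15}.

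\begin{lemma}\label{simshadow}
If $\cX$ simulates $\cY$ and $\conv\cX$ is a spectrahedral shadow, then so is $\conv\cY$.
\end{lemma}
\begin{proof}
Let $\cL$ be the set of affine functions $\ell$ with Lipschitz constant at most one and $0\le\ell\le1$ on $\cY$. The inequalities $\ell\ge0$, $\ell\in\cL$, define $\conv\cY$.

Take an $\eps$-simulation $(f,\pi)$. By (S1), both $f+\eps$ and $\ell_\eps=\ell\circ\pi+f+\eps$ are nonnegative on $\cX$. If $X$ corresponds to $Y$ as in (S2), then $|\ell_\eps(X)-\ell(Y)|\le2\eps$. Theorem \ref{fact} gives positive semidefinite matrices $a_\eps(\ell),b_\eps(Y)$, of an order $s$ independent of $\eps$, with
\begin{equation}\label{approxfact}
|\tr a_\eps(\ell)b_\eps(Y)-\ell(Y)|\le2\eps,\qquad \ell\in\cL,\ Y\in\cY.
\end{equation}
In particular these traces are at most $3$.

We make the factors bounded without changing the traces. Compress all the matrices to the span of the ranges of the $a_\eps(\ell)$. A finite sum of the $a_\eps(\ell)$ is now positive definite, so the $b_\eps(Y)$ form a bounded set. Compress again, to the span of the ranges of the $b_\eps(Y)$. (If a span is zero, take all factors zero.) The closed convex hull of the $b_\eps(Y)$ is compact and contains a positive definite matrix. Let $b_0$ maximize the determinant on it, and apply
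$$a\mapsto b_0^{1/2}ab_0^{1/2},\qquad b\mapsto b_0^{-1/2}bb_0^{-1/2}.$$
The hull now contains $I$, so $\tr a_\eps(\ell)\le3$. The determinant is maximal at $I$, so $\tr(b_\eps(Y)-I)\le0$. After padding with zeros we have \eqref{approxfact} with matrices of order $s$ and trace at most $\max(3,s)$.

By Tychonoff's theorem the maps $a_\eps,b_\eps$ have a cluster point $a,b$, for pointwise convergence, as $\eps\to0$. Then $\ell(Y)=\tr a(\ell)b(Y)$ on $\cL\times\cY$. Consider the pairs $(Y,b)$, with $Y$ in the ambient space, such that $b\succeq0$ and $\tr a(\ell)b=\ell(Y)$ for all $\ell\in\cL$. The equations define an affine subspace, so these pairs form a spectrahedron. Its image under $(Y,b)\mapsto Y$ is convex, contains $\cY$, and satisfies $\ell\ge0$ for all $\ell\in\cL$. Hence the image is $\conv\cY$.
\end{proof}

\section{Three orthogonal projections}\label{sec:three}
Let $\cM_N$ be the set of triples $(P_1,P_2,P_3)$ of projections on $\C^N$ with $P_1+P_2+P_3=I$. Such projections satisfy $P_iP_j=0$ for $i\ne j$. Let $\cP_k\subset\cM_{3k}$ consist of the triples in which each $P_i$ has rank $k$.

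\begin{theorem}\label{three}
Let $n\ge2$ and $k=2n^2$. Each of $\cP_k$ and $\cM_{3k}$ simulates $\cS_n$ polynomially.
\end{theorem}

We first force a block of $P_2$ to be the projection onto an invariant subspace of a given matrix $T$. The eigenspaces of $T$ will be slightly nonorthogonal, and then this projection records products of projections chosen independently in the eigenspaces. The use of a small perturbation to create a new interaction is in the spirit of the gadgets of \cite{KKR06}.

In this section $O(x)$ denotes a number or a matrix of norm at most $x$ times a fixed polynomial in $n$.

\subsection{Invariant subspaces}\label{subsec:inv}
View a matrix $Q$ of order $k$ as a $2n\times2n$ array of $n\times n$ blocks, and let $\Delta(Q)$ be its block diagonal part. Let $D=\diag(I_n,2I_n,\ldots,2nI_n)$. Define a hermitian matrix $G$ with zero diagonal blocks by
\begin{equation}\label{defG}
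G_{a,b}=G_{n+a,n+b}=I_n\quad(a\ne b),\qquad G_{a,n+b}=G_{n+b,a}^*=\be_a\be_b^*,
\end{equation}
where $1\le a,b\le n$. Then $\|G\|\le2n$. For a rational $\eta\in(0,1/(4n)]$ put
$$S=I+\eta G,\qquad T=SDS^{-1},$$
so that $\|S\|\|S^{-1}\|\le3$ and $\|T\|\le6n$. Let $\cI_\eta$ be the set of projections $Q$ with $(I-Q)TQ=0$. For a projection $P$, let $P^S$ be the projection onto $S\ran P$. Then $\cI_\eta$ consists of the $P^S$ with $P$ block diagonal.

\begin{lemma}\label{stab}
Every projection $Q$ satisfies $\dist(Q,\cI_\eta)\le26\,\|(I-Q)TQ\|_F$.
\end{lemma}
\begin{proof}
For projections $P,R$ we have $(I-R^S)S=(I-R^S)S(I-R)$ and $S^{-1}P^S=PS^{-1}P^S$. Hence, for every matrix $M$,
\begin{equation}\label{lip}
\|(I-R^S)SMS^{-1}P^S\|_F\le3\|(I-R)MP\|_F.
\end{equation}
The same holds with $S^{-1}$ in place of $S$. Since
$$\|P-R\|_F^2=\|(I-R)P\|_F^2+\|(I-P)R\|_F^2,$$
the case $M=I$ gives $\|P^S-R^S\|_F\le3\|P-R\|_F$.

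Write $Q=R^S$ and $\gamma=\|(I-Q)TQ\|_F$. By \eqref{lip} for $S^{-1}$ we have $\|(I-R)DR\|_F\le3\gamma$. The matrix $D$ is hermitian and its distinct eigenvalues differ by at least one. Thus
$$\|R-\Delta(R)\|_F\le\|DR-RD\|_F\le3\sqrt2\,\gamma.$$
Let $P$ be the spectral projection of $\Delta(R)$ for $[1/2,\infty)$. It is block diagonal, and it is a projection nearest to $\Delta(R)$. So $\|R-P\|_F\le6\sqrt2\,\gamma$, and $\|Q-P^S\|_F\le18\sqrt2\,\gamma\le26\gamma$.
\end{proof}

\begin{lemma}\label{gadget}
Each of $\cP_k$ and $\cM_{3k}$ simulates $\cI_\eta$. The coefficients of the simulation are bounded by a polynomial in $n$ and $1/\eps$, uniformly in $\eta$.
\end{lemma}
\begin{proof}
Indices are taken modulo $3$. Let $J_1,J_2,J_3$ be the coordinate inclusions of $\C^k$ in $\C^{3k}$, and let $T_1=T_2=I$, $T_3=T$. For $0<\delta\le1$ put
$$F_i=J_i+\delta J_{i+1}T_i,\qquad
f_0=\sum_{i=1}^3\tr P_iF_iF_i^*=\sum_{i=1}^3\|P_iF_i\|_F^2,\qquad \pi=J_1^*P_2J_1.$$
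Both $f_0$ and $\pi$ are linear in $(P_1,P_2,P_3)$. We show that $(f_0/\delta^3,\pi)$ is an $O(\delta)$-simulation. It suffices to check (S1) on $\cM_{3k}$ and (S2) in $\cP_k$.

\emph{Condition} (S1). Put $\beta=\sqrt{f_0}/\delta$. We claim that
\begin{equation}\label{sound}
\dist(\pi,\cI_\eta)=O(\delta+\beta).
\end{equation}
This is trivial for $\beta>1$, so let $\beta\le1$. By the definition of $f_0$,
\begin{equation}\label{PJ}
P_iJ_i=-\delta P_iJ_{i+1}T_i+O(\beta\delta)=O(\delta).
\end{equation}
For $i\ne j$ the three matrices $J_j^*P_lJ_i$ sum to zero, and those with $l=i,j$ are $O(\delta)$ by \eqref{PJ}. Hence
\begin{equation}\label{offdiag}
J_j^*P_lJ_i=O(\delta)\qquad\text{for all $l$ and all }i\ne j.
\end{equation}
Put $Q_i=J_i^*P_{i+1}J_i$ and $Q_i'=J_i^*P_{i-1}J_i$. From \eqref{PJ} and \eqref{offdiag},
\begin{equation}\label{QQ}
\begin{gathered}
J_iQ_i=P_{i+1}J_i+O(\delta),\qquad J_iQ_i'=P_{i-1}J_i+O(\delta),\\
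Q_i'=I-Q_i+O(\delta),\qquad Q_i^2=Q_i+O(\delta).
\end{gathered}
\end{equation}
Consider the identity
$$Q_{i+1}'J_{i+1}^*(P_i+P_{i+1}+P_{i+2})J_iQ_i=0.$$
By \eqref{PJ}, its first term is $-\delta(Q_{i+1}')^2T_iQ_i+O(\beta\delta)$. For the second term, \eqref{PJ} and \eqref{offdiag} give
$$J_{i+1}^*P_{i+1}J_i=-\delta T_{i+1}^*J_{i+2}^*P_{i+1}J_i+O(\beta\delta)=O(\delta^2+\beta\delta).$$
The third term equals $(P_{i+2}J_{i+1}Q_{i+1}')^*(P_{i+2}J_iQ_i)$. Each of these two factors is $O(\delta)$, by \eqref{QQ} and $P_{i+2}P_i=P_{i+2}P_{i+1}=0$. Dividing by $\delta$ we obtain
$$(I-Q_{i+1})T_iQ_i=O(\delta+\beta),\qquad i=1,2,3.$$
The cases $i=1,2$ give $Q_1=Q_3Q_2Q_1+O(\delta+\beta)$. The case $i=3$ then gives $(I-Q_1)TQ_1=O(\delta+\beta)$. By \eqref{QQ}, the hermitian matrix $\pi=Q_1$ is within $O(\delta)$ of a projection. Lemma \ref{stab} now proves \eqref{sound}.

With $f=f_0/\delta^3$ we have $\beta=\sqrt{\delta f}$. If $K$ is the factor implied in \eqref{sound}, then $K(\delta+\beta)\le K\delta+K^2\delta/4+f$. This is (S1).

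\emph{Condition} (S2). Let $Q\in\cI_\eta$, so that $(I-Q)T_iQ=0$ for all $i$. The projections
$$P_i^0=J_{i-1}QJ_{i-1}^*+J_{i+1}(I-Q)J_{i+1}^*$$
form an element of $\cP_k$. Put
$$Z=\sum_{i=1}^3J_{i+1}(I-Q)T_iJ_i^*,\qquad U=e^{\delta(Z-Z^*)},\qquad P_i=UP_i^0U^*.$$
Then
$$U^*F_i=J_i+\delta J_{i+1}QT_i+\delta J_{i-1}T_{i-1}^*(I-Q)+O(\delta^2).$$
The projection $P_i^0$ annihilates the first three terms; for the third, use $QT_{i-1}^*(I-Q)=0$. Hence $f_0=O(\delta^4)$, while $\pi=Q+O(\delta)$.
\end{proof}

\subsection{Products of projections}\label{subsec:prod}
\begin{proof}[Proof of Theorem \ref{three}]
Let $\cY$ be the set of pairs $(P,PGP)$, where
$$P=\diag(R_1,\ldots,R_n,R_1',\ldots,R_n')$$
is a block diagonal projection.

We first show that $\cY$ simulates $\cS_n$. By \eqref{defG}, $R_1R_a$ and $R_1'R_a'$ are blocks of $PGP$ for $a>1$. Since $\|R_a-R_1\|_F^2=\tr R_a+\tr R_1-2\Re\tr R_1R_a$, the function
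$$f_0=\sum_{a=2}^n\big(\|R_a-R_1\|_F^2+\|R_a'-R_1'\|_F^2\big)$$
agrees on $\cY$ with a linear function. The entry $(c,d)$ of the block $(a,n+b)$ of $PGP$ is $(R_a)_{ca}(R_b')_{bd}$. Let $\pi$ place this number in row $(c,b)$ and column $(a,d)$ of a matrix of order $n^2$. Then $\pi=R_1\otimes R_1'+O(\sqrt{f_0})$, and Lemma \ref{simbasic}(c) applies.

Next let $V$ be an isometry onto $\ran P$. Expanding in $\eta$,
$$P^S=SV(V^*S^2V)^{-1}V^*S=P+\eta(GP+PG-2PGP)+O(\eta^2).$$
The coefficient of $\eta$ has zero diagonal blocks, so $\Delta(P^S)=P+O(\eta^2)$. Hence the linear map
$$\pi_\eta(Q)=\Big(\Delta(Q),\ \tfrac12\big(G\Delta(Q)+\Delta(Q)G-\eta^{-1}(Q-\Delta(Q))\big)\Big)$$
satisfies $\pi_\eta(P^S)=(P,PGP)+O(\eta)$. So $(0,\pi_\eta)$ is an $O(\eta)$-simulation of $\cY$ by $\cI_\eta$.

Given $\eps$, take an $\eps/3$-simulation of $\cS_n$ by $\cY$. Choose $\eta$, and then the number $\delta$ of Lemma \ref{gadget}, so that each of the two compositions in Lemma \ref{simbasic}(b) adds at most $\eps/3$. We can take $1/\eta$ and $1/\delta$ to be integers that are polynomial in $n$ and $1/\eps$. All coefficients are then given by explicit rational formulas.
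\end{proof}

\section{Reduction to three eigenvalues}\label{sec:red}
\subsection{Removing eigenvectors}\label{subsec:defl}
By the \emph{top eigenspace} of a hermitian matrix we mean the eigenspace of its largest eigenvalue.

\begin{lemma}\label{defl}
Let $M\in\C^{N\times N}$ and $\zeta\in\C$, with $\Re(\zeta M)$ nonscalar. Let $E$ be the top eigenspace of $\Re(\zeta M)$, and let $\lambda$ and $\lambda-g$ be its two largest distinct eigenvalues. Let $1\le s\le\dim E$. Suppose that for every $s$-dimensional subspace $F\subseteq E$ the compression of $M$ to $F^\perp$ is unitarily similar to $M'$. Then $\cU(M)$ simulates $\cU(M')$, by Lemma \ref{simbasic}(c) with
$$f_0(X)=s\lambda-\sum_{i=1}^s\Re(\zeta X_{ii}),\qquad \pi(X)=[X_{ij}]_{i,j>s},\qquad K=4\|M\|/\sqrt g.$$
\end{lemma}
\begin{proof}
Let $V$ be an isometry and $\Pi$ a projection of rank at least that of $V$. Write the polar decomposition $\Pi V=V'|\Pi V|$, where $V'$ is an isometry into $\ran\Pi$. If $\sigma_j$ are the singular values of $\Pi V$, then
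\begin{equation}\label{polar}
\|V-V'\|_F^2=2\sum_j(1-\sigma_j)\le2\sum_j(1-\sigma_j^2)=2\|(I-\Pi)V\|_F^2.
\end{equation}

Let $X=W^*MW$, where $W=[W_1\ W_2]$ is unitary and $W_1$ has $s$ columns. If $\Pi_E$ is the projection onto $E$, then
$$f_0(X)=\tr W_1^*(\lambda I-\Re(\zeta M))W_1\ge g\|(I-\Pi_E)W_1\|_F^2.$$
By \eqref{polar} there is an isometry $V_1$ onto a subspace $F\subseteq E$ with $\|W_1-V_1\|_F^2\le2f_0/g$. Since $V_1^*W_2=(V_1-W_1)^*W_2$, a second use of \eqref{polar} gives an isometry $V_2$ onto $F^\perp$ with $\|W_2-V_2\|_F^2\le4f_0/g$. So $\pi(X)=W_2^*MW_2$ is within $K\sqrt{f_0}$ of $V_2^*MV_2\in\cU(M')$.

Finally, fix $W_1$ with range in $E$, so that $f_0=0$. As $W_2$ varies, $\pi(X)$ runs through $\cU(M')$.
\end{proof}

\subsection{Minimal matrices}\label{subsec:min}
Write $C=H+\bi K$ with $H,K$ hermitian. Then $C$ is essentially hermitian if and only if $I,H,K$ are linearly dependent over $\R$. Such a matrix is normal.

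Suppose that $C$ is not essentially hermitian. For $\zeta\in\Q[\bi]\setminus\{0\}$, let $C^\zeta$ be the compression of $C$ to the orthogonal complement of the top eigenspace of $\Re(\zeta C)$. Call $C$ \emph{minimal} if every $C^\zeta$ is essentially hermitian.

\begin{lemma}\label{minimal}
Let $C$ be minimal and not normal. Then, up to unitary similarity, $C=(B\otimes I_d)\oplus B'$, where $B'$ may be absent, and there are $\zeta_1,\zeta_2,\zeta_3\in\Q[\bi]$ and unit vectors $\bv_1,\bv_2,\bv_3$ such that:
\begin{enumerate}[{\rm(a)}]
\item the top eigenspace of $\Re(\zeta_jC)$ is $\bv_j\otimes\C^d$;
\item $\bv_i^*\bv_j\ne0$ for all $i,j$;
\item the three numbers $z_j=\bv_j^*B\bv_j$ are not collinear.
\end{enumerate}
\end{lemma}
\begin{proof}
For real $t$ we have $\Re((1-\bi t)C)=H+tK$. Choose an open interval on which the largest eigenvalue $\lambda(t)$ of this matrix has constant multiplicity $d$. There $\lambda(t)$ and its spectral projection $\Pi(t)$ are analytic. Differentiating $(H+tK)\Pi=\lambda\Pi$ and multiplying by $\Pi$ on the left gives
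\begin{equation}\label{hf}
\Pi K\Pi=\lambda'\Pi.
\end{equation}

Let $\hat H(t),\hat K(t)$ be the compressions of $H+tK$ and $K$ to $\ker\Pi(t)$. We claim that $\hat K(t_0)$ is a real linear combination of $I$ and $\hat H(t_0)$ for some rational $t_0$ in the interval. By minimality, $I,\hat H(t),\hat K(t)$ are dependent for each rational $t$. So the claim holds if some such $\hat H(t)$ is nonscalar. Otherwise, by continuity, $H+tK=\lambda\Pi+\mu(I-\Pi)$ on the whole interval, and the trace shows that $\mu$ is analytic. The argument for \eqref{hf} then gives $\hat K=\mu'I$. This proves the claim.

Put $E=\ran\Pi(t_0)$, $\lambda_0=\lambda(t_0)$ and $\kappa=\lambda'(t_0)$. On $E\oplus E^\perp$,
$$H+t_0K=\begin{bmatrix}\lambda_0I&0\\0&\hat H\end{bmatrix},\qquad
K=\begin{bmatrix}\kappa I&L^*\\L&\hat K\end{bmatrix},\qquad \hat K=\alpha\hat H+\gamma I.$$
Here $L\ne0$, since $C$ is not normal. Let $t=t_0+u$ with $u$ small. The matrix $\lambda(t)I-H-tK$ has a kernel of dimension $d$, and its lower right block is positive definite. So its Schur complement, of order $d$, vanishes:
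\begin{equation}\label{schur}
(\lambda(t)-\lambda_0-u\kappa)I=\frac{u^2}{1+u\alpha}L^*(\nu(u)I-\hat H)^{-1}L,\qquad
\nu(u)=\frac{\lambda(t)-u\gamma}{1+u\alpha}.
\end{equation}
Divide by $u^2$ and let $u\to0$. As $L\neq 0$, we get $\lambda''(t_0)>0$. In particular $\lambda$ is not affine, and $\nu$ is not constant.

By \eqref{schur}, the rational function $L^*(\nu I-\hat H)^{-1}L$ is a scalar matrix for infinitely many $\nu$. So its residues are scalar. That is, if $\hat H=\sum_jh_j\Pi_j$ is the spectral decomposition, then $L^*\Pi_jL=b_j^2I$ with $b_j\ge0$. For $b_j>0$ the map $V_j=\Pi_jL/b_j$ is an isometry of $E$ into $\ran\Pi_j$. For $\x\in E$,
$$K\x=\kappa\x+\sum_jb_jV_j\x,\qquad KV_j\x=b_j\x+(\alpha h_j+\gamma)V_j\x,$$
while $H+t_0K$ multiplies $\x$ by $\lambda_0$ and $V_j\x$ by $h_j$. Thus $E\oplus\bigoplus_jV_jE$ reduces $C$, and $C$ acts on it as $B\otimes I_d$ for a matrix $B$ of order at least two. Let $B'$ be the restriction of $C$ to the orthogonal complement.

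At $t=t_0$ the largest eigenvalue of $\Re((1-\bi t)B)$ is simple and exceeds all eigenvalues of $\Re((1-\bi t)B')$. This remains true near $t_0$. Take three distinct rationals $t_j$ close to $t_0$, put $\zeta_j=1-\bi t_j$, and let $\bv_j$ be the corresponding unit eigenvectors. Then (a) and (b) hold. By \eqref{hf}, $\Im z_j=\lambda'(t_j)$, so the $z_j$ are distinct. Each $z_j$ is the only maximizer of $\Re(\zeta_jz)$ on the numerical range of $B$. Hence none of them lies between the other two, which proves (c).
\end{proof}

\subsection{The orbit of $C\otimes I_m$}\label{subsec:univ}
\begin{theorem}\label{univ}
Suppose that $C$ is not essentially hermitian, $n\ge 2$ and $m\ge6n^2$. Then $\cU(C_m)$ simulates $\cS_n$. For a fixed $C$ with entries in $\Q[\bi]$ the simulation is polynomial.
\end{theorem}
\begin{proof}
Let $k=2n^2$, so that $m\ge3k$. By Theorem \ref{three} it is enough to simulate $\cP_k$.

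\emph{Step 1: passage to a minimal matrix.} Lemma \ref{defl} with $s=\dim E$ shows that $\cU(C\otimes I_m)$ simulates $\cU(C^\zeta\otimes I_m)$. The order of $C^\zeta$ is less than that of $C$. Repeating this step while the result is not essentially hermitian, we may assume that $C$ is minimal.

\emph{Step 2: passage to a normal matrix.} If $C$ is normal, go to Step 3. Otherwise use the notation of Lemma \ref{minimal}. Let $q$ be the order of $B$, and let $B_j$ be the compression of $B$ to $\bv_j^\perp$. Since $C^{\zeta_j}=(B_j\otimes I_d)\oplus B'$ is essentially hermitian, $B_j$ and $B'$ are normal. Write $dm=m_1+m_2+m_3$ with each $m_j\ge k$. For $j=0,1,2,3$ put
$$M_j=\bigoplus_{i\le j}(B_i\otimes I_{m_i})\oplus\bigoplus_{i>j}(B\otimes I_{m_i})\oplus(B'\otimes I_m).$$
Thus $M_0$ is unitarily similar to $C_m$.

By Lemma \ref{minimal}(b), $\bv_j\notin\bv_i^\perp$. So the eigenvalues of $\Re(\zeta_jB_i)$ are less than the largest eigenvalue of $\Re(\zeta_jB)$. The top eigenspace of $\Re(\zeta_jM_{j-1})$ is therefore $\bv_j\otimes\C^{m_j+\cdots+m_3}$. Each of its subspaces of dimension $m_j$ has the form $\bv_j\otimes F$, and the compression of $M_{j-1}$ to the complement of such a subspace is unitarily similar to $M_j$. By Lemma \ref{defl}, $\cU(M_{j-1})$ simulates $\cU(M_j)$.

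The matrix $M_3$ is normal. The convex hull of its spectrum contains the three noncollinear points
$$\frac{\tr B_j}{q-1}=\frac{\tr B-z_j}{q-1},\qquad j=1,2,3.$$

\emph{Step 3: passage to three eigenvalues.} We now have a normal matrix whose spectrum $\Sigma$ is noncollinear and independent of $m$. Each eigenvalue has multiplicity at least $k$. The eigenspace of a vertex of $\conv\Sigma$ is a top eigenspace for some $\zeta\in\Q[\bi]$. So Lemma \ref{defl} allows us to lower the multiplicity of a vertex by any amount.

If $|\Sigma|>3$, some vertex can be deleted so that the remaining set is noncollinear. Indeed, if deleting a vertex leaves three or more points on a line, delete instead one of the two extreme points on that line. We thus arrive at three noncollinear eigenvalues $c_1,c_2,c_3$, and we lower each multiplicity to $k$. The orbit now consists of the matrices $X=\sum_ic_iP_i$ with $(P_1,P_2,P_3)\in\cP_k$. If $a_i+\Re(b_iz)$ are the barycentric coordinates of the triangle, then $P_i=a_iI+\Re(b_iX)$. So $\cP_k$ is an affine image of this orbit.

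The number of uses of Lemma \ref{defl}, and the numbers $\zeta,\lambda,g$ in each use, depend only on $C$. If $C$ has entries in $\Q[\bi]$, these are fixed algebraic numbers. Hence the composed simulation is polynomial.
\end{proof}

\section{The computation of $r_{C_m}(A)$ and $r_{C_m}^\vee(A)$}\label{sec:comp}
Let $M$ and $A$ have order $N$, and let $M^\circ,A^\circ$ be their traceless parts. Schur orthogonality gives
$$r_M(A)^2\ge\int|\tr AU^*MU|^2\,dU=\frac{|\tr M|^2|\tr A|^2}{N^2}+\frac{\|M^\circ\|_F^2\|A^\circ\|_F^2}{N^2-1}.$$
Also $r_M(A)\le\|M\|_F\|A\|_F$. So if $M$ is nonscalar, has entries in $\Q[\bi]$ and has nonzero trace, then $r_M$ is equivalent to $\|\cdot\|_F$ with constants of polynomial bit size. For such norms, Friedland and Lim \cite{FL16} proved that approximating the norm and approximating its dual are reducible to each other in polynomial time. In view of subsection \ref{subsec:known}, it remains to prove the assertions of Theorem \ref{main} about $r_{C_m}$.

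\subsection{Essentially hermitian matrices}\label{subsec:herm}
\begin{proof}[Proof of Theorem \ref{main}(a)]
Write $M=C_m=\alpha I+\beta H$, and let $h_1\ge\cdots\ge h_N$ be the eigenvalues of $H$. Arrange the eigenvalues $\lambda_j(\cdot)$ of a hermitian matrix in decreasing order. The trace inequality for two hermitian matrices gives the standard formula
\begin{equation}\label{hermform}
r_M(A)=\max_{|\omega|=1}\Big(\Re(\omega\alpha\tr A)+\sum_{j=1}^Nh_j\lambda_j(\Re(\omega\beta A))\Big).
\end{equation}

Let $A^{[j]}$ be the $j$th additive compound of $A$. It is linear in $A$ and respects adjoints. For hermitian $A$ its largest eigenvalue is $\lambda_1(A)+\cdots+\lambda_j(A)$. On $\bigotimes_{j=1}^{N-1}\bigwedge^j\C^N$ define
$$\Lambda(A)=(\alpha+\beta h_N)(\tr A)I+\beta\sum_{j=1}^{N-1}(h_j-h_{j+1})\,I\otimes\cdots\otimes A^{[j]}\otimes\cdots\otimes I.$$
The expression maximized in \eqref{hermform} is $\lambda_1(\Re(\omega\Lambda(A)))$. Hence $r_M(A)=r(\Lambda(A))$, and \eqref{ando} gives an SDP characterization.

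For the algorithm we may take $\alpha,\beta$ and the entries of $H$ in $\Q[\bi]$. Cover the unit circle by the two arcs $\omega=\pm(1+\bi t)^2/(1+t^2)$, $t\in[-1,1]$. On each arc we must maximize
$$\phi(t)=\frac1{1+t^2}\Big(p(t)+\sum_jh_j\lambda_j(B(t))\Big),$$
where $p$ is a real quadratic polynomial and $B$ is a quadratic polynomial with hermitian coefficients. Take the squarefree part of $\det(xI-B(t))$, and let $\Gamma\subset\C$ be the set of roots of its discriminant with respect to $x$. This discriminant is nonzero. It can be computed, and its roots approximated, in polynomial time.

Let $J\subset[-1,1]$ be an interval of length $|J|\le1/8$. Suppose that the disc of radius $3|J|$ about its midpoint misses $\Gamma$. On that disc the distinct eigenvalues of $B(t)$ are analytic, have constant multiplicities and do not meet. On $J$ they are real, so their order is constant. Thus $\phi|_J$ extends analytically to the disc. Since eigenvalues are bounded by $\|B(t)\|$, the extension is bounded by a number $R$ of polynomial bit size. We take $R$ to bound also the Lipschitz constant of $\phi$ on $[-1,1]$.

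The Chebyshev interpolant of degree $O(\log(R/\eps))$ then approximates $\phi$ on $J$ within $\eps$ \cite[Chapter 8]{Tre13}. Its coefficients are found by approximating eigenvalues of hermitian matrices. Its maximum on $J$ can be approximated in polynomial time.

Start with intervals of length $1/8$. Using approximate roots, we can certify for each interval either that the disc above misses $\Gamma$, or that a point of $\Gamma$ lies within $4|J|$ of the midpoint. In the second case bisect $J$, unless $|J|\le\eps/R$, when one value of $\phi$ suffices. At most $9|\Gamma|$ intervals of each length are bisected. So only $O((1+|\Gamma|)\log(R/\eps))$ intervals occur, and we obtain $\max\phi$ within $O(\eps)$ in polynomial time.
\end{proof}

\subsection{All other matrices}\label{subsec:hard}
\begin{lemma}\label{maxcut}
Suppose that $\cX_n$ simulates $\cS_n$ polynomially. Then there is a constant $c$ such that it is NP-hard to compute $h_{\cX_n}(A)$ within $n^{-c}$ for rational $A$ with $\|A\|_F\le1$.
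\end{lemma}
\begin{proof}
Let $L=[l_{ab}]$ be the Laplacian of a simple graph on $n\ge2$ vertices, and let
$$B=n^{-2}\sum_{a,b}l_{ab}\,\be_a\be_a^*\otimes\be_b\be_b^*.$$
Then $\|B\|_F\le1$ and $\langle B,R\otimes R'\rangle=n^{-2}\x^\top L\y$, where $\x,\y\in[0,1]^n$ are the diagonals of $R,R'$. This bilinear form attains its maximum at vectors in $\{0,1\}^n$, which are diagonals of projections. Since $L\succeq0$, we may take $\x=\y$. So $n^2h_{\cS_n}(B)$ is the size of a maximum cut, whose computation is NP-hard \cite{GJS76}.

Apply Lemma \ref{simbasic}(a) with $\eps=1/(8n^2)$. The function maximized there has the form $\langle A,X\rangle+\alpha$, where $A$ and $\alpha$ are polynomially bounded and can be approximated in polynomial time. Rounding and rescaling $A$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $\cO_m=\{\omega X:\,|\omega|=1,\ X\in\cU(C_m)\}$. Then $r_{C_m}(A)=h_{\cO_m}(A^*)$. The unit ball of $r_{C_m}^\vee$ consists of the adjoints of the matrices in $\conv\cO_m$.

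Put $f_0(Y)=1-\Re(\tr Y/\tr C_m)$. For $Y=\omega X\in\cO_m$ we have $f_0(Y)=|\omega-1|^2/2$, and so
$$\dist(Y,\cU(C_m))\le\|C_m\|_F\sqrt{2f_0(Y)}.$$
By Lemma \ref{simbasic}(c), $\cO_m$ simulates $\cU(C_m)$. By Theorem \ref{univ}, it simulates $\cS_n$ whenever $m\ge6n^2$.

For $m\ge54$ take $n=3$. Since $\conv\cS_3$ is not a spectrahedral shadow, Lemma \ref{simshadow} shows that $\conv\cO_m$ is not one either. For the NP-hardness take $m=6n^2$ and apply Lemma \ref{maxcut}.
\end{proof}

We do not claim that $54$ is the least possible bound, but some lower bound on $m$ is needed. If $C$ has order two, write $U\in\mathrm{SU}(2)$ as a unit vector $\x\in\R^4$. Then $\tr AU^*CU=\x^\top\Psi(A)\x$, where $\Psi(A)$ is complex symmetric and linear in $A$. Each $\Re(\omega\Psi(A))$ is real symmetric, so $r_C(A)=r(\Psi(A))$ and \eqref{ando} applies.

\section{Applications}\label{sec:appl}
\subsection{The distance to a unitary orbit}\label{subsec:dist}
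The hypothesis $\tr C\neq0$ entered the proof of part (b) only to fix the phase $\omega$. Least squares approximation from a unitary orbit \cite{LPS11} involves no such phase.

\begin{corollary}\label{orbit}
Let $C$ be any matrix that is not essentially hermitian. Then $\conv\cU(C_m)$ is not a spectrahedral shadow for $m\ge54$. If $C$ has entries in $\Q[\bi]$, it is NP-hard, given $m$ and $A$, to compute $\min_U\|A-U^*C_mU\|_F$ to inverse polynomial accuracy.
\end{corollary}
\begin{proof}
The square of the minimum is $\|A\|_F^2+\|C_m\|_F^2-2h_{\cU(C_m)}(A)$. Apply Theorem \ref{univ} and Lemmas \ref{simshadow} and \ref{maxcut}.
\end{proof}

Suppose that $C\ne0$ is unitarily similar to $\omega C$ whenever $|\omega|=1$, as a nilpotent Jordan block is. Then $C$ is not essentially hermitian and $\cO_m=\cU(C_m)$. So the assertions of Theorem \ref{main}(b) about $r_{C_m}$ hold for this seminorm too. For the remaining traceless matrices that are not essentially hermitian we prove Corollary \ref{orbit}, but no statement about $r_{C_m}$.

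\subsection{Projective measurements with three outcomes}\label{subsec:meas}
An element of $\cM_N$ is a projective measurement with three outcomes. The set $\conv\cM_N$ consists of the three-outcome measurements obtainable from projective ones and classical randomness. In dimensions two and three such sets have SDP descriptions \cite{OGWA17}.

\begin{corollary}\label{meas}
For $N\ge54$ the set $\conv\cM_N$ is not a spectrahedral shadow. Given $N$ and positive semidefinite matrices $\rho_1,\rho_2,\rho_3$ of total trace one, it is NP-hard to compute $\max_{\cM_N}\sum_i\tr\rho_iP_i$ to inverse polynomial accuracy.
\end{corollary}
\begin{proof}
For $N=54$ use Theorem \ref{three} and Lemma \ref{simshadow}. For larger $N$, the equations $\be_j^*P_1\be_j=1$, $j>54$, cut out a copy of $\conv\cM_{54}$. By Theorem \ref{three} and Lemma \ref{maxcut}, maximizing $\sum_i\tr B_iP_i$ for hermitian $B_i$ is NP-hard. Adding one multiple of $I$ to all the $B_i$ changes the objective by a constant. After this and a rescaling, the $B_i$ are positive semidefinite of total trace one.
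\end{proof}

The maximum in Corollary \ref{meas} is the best probability of identifying one of three quantum states by a projective measurement without an ancilla. For two states it is given by an eigenvalue formula, and for general measurements it is the value of an SDP.

\subsection{The spectral norm of $l\times n\times n$ tensors}\label{subsec:tensor}
The numerical radius computes the spectral norm of a real tensor with two slices \cite{FL23}. Each sequence of norms in Theorem \ref{main}(b) computes it for any number of slices. Let $\cT\in\C^l\otimes\C^n\otimes\C^n$ have slices $\mathbf t_1,\ldots,\mathbf t_l\in\C^n\otimes\C^n$, and put $M=\sum_i\mathbf t_i\mathbf t_i^*$. Then
$$\|\cT\|_\sigma^2=\max\{\langle M,\x\x^*\otimes\y\y^*\rangle:\,\|\x\|=\|\y\|=1\}.$$

\begin{corollary}\label{tensor}
Let $C$ be as in Theorem \ref{main}(b), with entries in $\Q[\bi]$, and let $m=6n^2$, $n\ge2$. If $\cT$ has entries in $\Q[\bi]$ and $\|\cT\|_F\le1$, then $\|\cT\|_\sigma^2$ can be computed within $\eps$ from $O(\log(1/\eps))$ approximate values of $r_{C_m}$, in time polynomial in $1/\eps$ and the bit size of $\cT$.
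\end{corollary}
\begin{proof}
The number $h_{\cS_n}(M-\lambda I)$ is zero if $\lambda\ge\|\cT\|_\sigma^2$, and is at least $\|\cT\|_\sigma^2-\lambda$ otherwise. By Lemma \ref{simbasic}(a) and a rescaling, one value of $r_{C_m}$ gives it within $\eps/8$. Now bisect on $\lambda\in[0,1]$.
\end{proof}

\begin{thebibliography}{FGPRT15}
\bibitem[And73]{And73} T. Ando, Structure of operators with numerical radius one, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 11--15.
\bibitem[BDP15]{BDP15} J. Bri\"et, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, \emph{Math. Program.} 153 (2015), 179--199.
\bibitem[Faw21]{Faw21} H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, \emph{Comm. Math. Phys.} 386 (2021), 1319--1335, arXiv:1905.02575.
\bibitem[FGPRT15]{FGPRT15} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas, Positive semidefinite rank, \emph{Math. Program.} 153 (2015), 133--177.
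\bibitem[FL23]{FL23} S. Friedland and C.-K. Li, On semidefinite programming characterizations of the numerical radius and its dual norm, arXiv preprint, August 2023, revised January 2024.
\bibitem[FL16]{FL16} S. Friedland and L.-H. Lim, The computational complexity of duality, \emph{SIAM J. Optim.} 26 (2016), 2378--2393.
\bibitem[GJS76]{GJS76} M. R. Garey, D. S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, \emph{Theoret. Comput. Sci.} 1 (1976), 237--267.
\bibitem[Gla98]{Gla98} S. J. Glaser et al., Unitary control in quantum ensembles: maximizing signal intensity in coherent spectroscopy, \emph{Science} 280 (1998), 421--424.
\bibitem[GS79]{GS79} M. Goldberg and E. G. Straus, Norm properties of $C$-numerical radii, \emph{Linear Algebra Appl.} 24 (1979), 113--131.
\bibitem[GPT13]{GPT13} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, \emph{Math. Oper. Res.} 38 (2013), 248--264.
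\bibitem[KKR06]{KKR06} J. Kempe, A. Kitaev and O. Regev, The complexity of the local Hamiltonian problem, \emph{SIAM J. Comput.} 35 (2006), 1070--1097.
\bibitem[LLY24]{LLY24} Z. Lai, L.-H. Lim and K. Ye, Grassmannian optimization is NP-hard, arXiv preprint, 2024.
\bibitem[Li94]{Li94} C.-K. Li, $C$-numerical ranges and $C$-numerical radii, \emph{Linear Multilinear Algebra} 37 (1994), 51--82.
\bibitem[LPS11]{LPS11} C.-K. Li, Y.-T. Poon and T. Schulte-Herbr\"uggen, Least-squares approximation by elements from matrix orbits achieved by gradient flows on compact Lie groups, \emph{Math. Comp.} 80 (2011), 1601--1621.
\bibitem[LT89]{LT89} C.-K. Li and N.-K. Tsing, Norms that are invariant under unitary similarities and the $C$-numerical radii, \emph{Linear Multilinear Algebra} 24 (1989), 209--222.
\bibitem[OGWA17]{OGWA17} M. Oszmaniec, L. Guerini, P. Wittek and A. Ac\'in, Simulating positive-operator-valued measures with projective measurements, \emph{Phys. Rev. Lett.} 119 (2017), 190501.
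\bibitem[Sch18]{Sch18} C. Scheiderer, Spectrahedral shadows, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44, arXiv:1612.07048.
\bibitem[Sch21]{Sch21} C. Scheiderer, Second-order cone representation for convex sets in the plane, \emph{SIAM J. Appl. Algebra Geom.} 5 (2021), 114--139, arXiv:2004.04196.
\bibitem[SDHG08]{SDHG08} T. Schulte-Herbr\"uggen, G. Dirr, U. Helmke and S. J. Glaser, The significance of the $C$-numerical range and the local $C$-numerical range in quantum control and quantum information, \emph{Linear Multilinear Algebra} 56 (2008), 3--26.
\bibitem[TFGS06]{TFGS06} B. Tibken, Y. Fan, S. J. Glaser and T. Schulte-Herbr\"uggen, Semidefinite programming relaxations applied to determining upper bounds of $C$-numerical ranges, \emph{Proc. IEEE Int. Conf. on Control Applications}, Munich, 2006.
\bibitem[Tre13]{Tre13} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, Philadelphia, 2013.
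\end{thebibliography}
\end{document}
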